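\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\good}{\mathcal G}

\title{Critical avalanches repeat: the dynamics behind the Abelian distribution on expander networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Abelian distribution describes a single avalanche of the Eurich--Herrmann--Ernst network. We find the scaling limit of the stationary sequence of avalanches in which a neuron takes part. We assume $N$ neurons, critical coupling $1-c/\sqrt N$, inputs of size $\delta\to0$, and a stochastic weight matrix within operator distance $(\log N)^{-4}$ of the all-to-all matrix. This allows sparse and directed networks. Two avalanches that are $o(\sqrt N/\delta)$ spikes of the neuron apart consist, with high probability, of the same neurons up to $o(N)$. On the scale $\sqrt N/\delta$ the avalanches evolve as the excursion intervals of a tilted stochastic heat equation. The limit does not depend on the wiring.
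\end{abstract}

\section{Introduction}

The Abelian distribution is the law of the avalanche size in one of the basic models of neural activity. Beggs and Plenz made two observations about avalanches in cortical cultures. Their sizes follow a power law with exponent $-\frac32$ \cite{BP03}, and the same spatial patterns keep returning for hours \cite{BP04}. The network of Eurich, Herrmann and Ernst \cite{EHE} accounts for the first observation. With $N$ fully connected neurons, coupling $\alpha<1$ and random inputs of size $\delta\le1-\alpha$, its avalanche size has the Abelian distribution
\[
\Prob(Z=b)=\frac{1-Np}{1-(N-1)p}\binom{N-1}{b-1}p^{b-1}(1-bp)^{N-b-1}b^{b-2},\qquad p=\frac\alpha N .
\]
The critical window, in which the power law extends to sizes of order $N$, is $\alpha=1-c/\sqrt N$. The mean of $Z$ is given in \cite{LH} and its variance was found by Das \cite{Das}. Ergodicity of related systems is studied in \cite{DR}, and exact probabilities of single avalanches for arbitrary weights are derived in \cite{SEK}.

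This paper determines how successive avalanches depend on each other in the critical window. We allow any stochastic matrix $P$ of synaptic weights with $\|P-J\|\le(\log N)^{-4}$, where $J$ is the all-to-all matrix. The transition matrix of an Erd\H os--R\'enyi graph of mean degree $(\log N)^{10}$ is an example, with high probability. The input size $\delta$ may tend to zero at any rate. Follow a typical neuron of the stationary network, and let $A_m$ be the set of neurons in the avalanche of its $m$-th spike. We prove the following.
\begin{itemize}
\item Up to $o(N)$ neurons, $A_m$ is determined by the positions of $N$ phases on a circle, through a rule that does not involve $P$ (Theorem \ref{static}).
\item On the scale $m\asymp\sqrt N/\delta$, the sizes and overlaps of the sets $A_m$ have an explicit joint limit, built from the stochastic heat equation (Theorem \ref{dynamic}).
\item $A_0$ has order $N$ elements. It differs from $A_m$ in $o(N)$ of them if $m=o(\sqrt N/\delta)$, and this scale is sharp (Corollary \ref{repeat}).
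\end{itemize}
So the model also produces long-lived repeating patterns, without plasticity or built-in assemblies. This holds even for $\delta=1/\log N$, when only a vanishing fraction of the network, drawn afresh each time, receives input in an average interspike interval.

Several earlier results are close to ours. That such systems are periodic under a deterministic uniform drive, and that spanning trees count their avalanches, goes back to Gabrielov \cite{Gab}, following Dhar \cite{Dhar}. The representation of the network on a torus is in \cite{SEK}. For $P=J$ at a fixed time, our limit is the one found for random forests and parking blocks in \cite{AP,Ber,CL}. Universality in law for spanning trees of high-dimensional graphs is proved in \cite{PR,ANS}. A limit in law at one time does not say whether the large components survive a perturbation. Those of the critical random graph, for instance, are sensitive to noise \cite{LP}.

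Our proof rests on the second moment of the avalanche size. We split the firing times into a Brownian part, which comes from the phases, and a remainder, which comes from the wiring. An integration by parts shows that the remainder is uncorrelated with every function of the Brownian part. This gives a lower bound on an integral of the second moment. Wilson's algorithm gives a matching upper bound, equal to the critical limit of Das's formula. The case of equality identifies the avalanches.

Section 2 defines the network and its cycles. Section 3 relates phases to firing times. Section 4 treats one cycle and Section 5 the sequence of avalanches. Four technical lemmas are proved in the Appendix.

\section{The network and its cycles}

Inequalities, integer parts and fractional parts $\{\cdot\}$ of vectors are taken coordinatewise. A number is identified with the constant vector, and $\bar v$ is the average of the coordinates of $v$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. All entries of the matrix $J$ are $1/N$.

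\begin{defn}[The network]
Let $P$ be a nonnegative $N\times N$ matrix with row sums $1$. Let $\alpha=1-\eps\in(0,1)$, and put $L=I-\alpha P$ and $G=L^{-1}=\sum_k\alpha^kP^k$. The state is a vector of potentials $h\in[0,1)^N$. In each step a uniformly chosen neuron receives the input $\delta>0$. Then, as long as some $h_j\ge1$, such a neuron $j$ fires, which replaces $h$ by $h-Le_j$. The \emph{avalanche} of the step is the set of neurons that fire.
\end{defn}

Throughout, $c>0$ is fixed, $N\to\infty$, and we assume
\begin{equation}\label{assume}
\eps=\frac c{\sqrt N},\qquad \|P-J\|\le\lambda:=(\log N)^{-4},\qquad \delta=\delta_N\to0 .
\end{equation}
The matrix $G_0=(I-J)G$ annihilates constants. Since $P-J$ does too, the identity $G=I+\alpha PG$ gives $G_0=(I-J)+\alpha(I-J)(P-J)G_0$. Hence
\begin{equation}\label{G0}
\|G_0\|\le2,\qquad\|G_0-(I-J)\|\le2\lambda .
\end{equation}

Suppose the potentials after an input are $h'$, and $m\ge0$ is an integer vector with $h'-Lm<1$. Then no neuron $j$ can be the first to exceed $m_j$ spikes. So, in whatever order the neurons fire, the vector of spike counts is the least such $m$.

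For $\theta\in\R^N$ consider the set of $n\in\Z^N$ with $L(\theta-n)<1$. It contains the large constants, it is bounded below because $G\ge0$, and it is closed under minima. Let $n(\theta)$ be its least element and put $h(\theta)=L(\theta-n(\theta))$. Then $h(\theta)\ge0$, since otherwise a coordinate of $n(\theta)$ could be lowered. In particular $0\le\theta-n(\theta)\le1/\eps$. Also $n(\theta+k)=n(\theta)+k$ for $k\in\Z^N$, and $n(\theta+Ga)\ge n(\theta)$ for $a\ge0$. Therefore
\begin{equation}\label{shift}
\text{adding $a\ge0$ to $h(\theta)$ causes $n(\theta+Ga)-n(\theta)$ spikes and leads to $h(\theta+Ga)$.}
\end{equation}

\begin{defn}[Phases]
The \emph{phases} of the state $h(\theta)$ are the points $\ph_i=-\theta_i$ of the circle $\R/\Z$. Equivalently, $\ph=-Gh$ modulo $1$. The \emph{stationary network} starts from $h(\theta)$, with $\theta$ uniform on $\R^N/\Z^N$.
\end{defn}

By \eqref{shift} an input translates $\theta$, so this law is invariant. It is the uniform law on a set of volume $\det L$.

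\begin{defn}[Cycles]
Replace $\theta$ by $\theta+t$ and let $t$ increase from $0$ to $1$. This drives all neurons at the rate $\eps$, and each fires exactly once. The sets of neurons that fire simultaneously form a partition $\mathcal A(\theta)$, called the \emph{cycle} of $\theta$. We write $t_A$ for the firing time of a block $A$, and $i\sim j$ if $i$ and $j$ lie in the same block.
\end{defn}

The partition is unchanged by a common rotation of the phases. Almost surely each block is started by a single neuron, its \emph{root}.

\begin{lem}\label{forest}
$\mathcal A(\theta)$ has the law of the partition into trees of a random rooted spanning forest with weight $\eps^{\#\mathrm{roots}}\prod_{i\ \mathrm{not\ a\ root}}\alpha P_{i,\mathrm{parent}(i)}$. Given the partition, the times $t_A$ are independent and uniform.
\end{lem}

To compare cycles with random inputs, feed an input to neuron $j$ gradually, along $\theta+uGe_j$ with $0<u\le\delta$. Each jump of $n$ along this path is called a \emph{wave}. By \eqref{shift}, the waves together make up the avalanche.

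\begin{lem}\label{waves}
Almost surely no neuron fires twice in a wave. Let $\theta_A$ be the point of the torus at which the wave $A$ occurs. For every measurable $f\ge0$,
\[
\E\sum_{\text{waves $A$ of one step}}f(\theta_A,A)=\frac{\delta}{\eps N}\,\E\sum_{A\in\mathcal A(\theta)}f(\theta+t_A,A).
\]
\end{lem}

Das \cite{Das} computed the second moment of the Abelian distribution. His formula can be written
\[
\frac{\E Z^2}{N\,\E Z}=\frac1\alpha\Big(1-\eps\sum_{k=0}^{N-1}\frac{(N-1)!}{(N-1-k)!}\,p^k\Big).
\]
In the critical window the right side tends to
\[
q(c):=1-c\int_0^\infty e^{-cx-x^2/2}\,dx=\int_0^\infty xe^{-cx-x^2/2}\,dx .
\]
The next lemma says that no network satisfying \eqref{assume} exceeds this value.

\begin{lem}\label{second}
If $i,j$ are independent uniform neurons, then $\limsup_N\Prob(i\sim j)\le q(c)$.
\end{lem}

These three lemmas are proved in the Appendix.

\section{Phases and firing times}

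Put $\gamma=(\log N)^{-5/4}$ and $\kappa=7\gamma\log N$, so that $\kappa\to0$. Let $\good$ be the event that
\begin{equation}\label{good}
\Big|\sum_jw_j\big(\{y-\ph_j\}-\tfrac12\big)\Big|\le\gamma\qquad\text{for all $y\in\R$ and all rows $w$ of $P$ or $J$.}
\end{equation}
It is invariant under rotations and does not depend on $\alpha$. On $\good$, every arc of length $\ell$ contains $N(\ell+O(\gamma))$ phases. The next lemma, also proved in the Appendix, shows that the neurons fire nearly in the order of their phases.

\begin{lem}\label{flat}
For large $N$ we have $\Prob(\good^c)\le N^{-10}$. On $\good$, for every $\alpha\in(0,1)$ and $t\in\R$, there are a number $y$, called the \emph{front}, and a vector $e$ with $\max_i|e_i|\le\kappa$, such that
\[
n(\theta+t)=\lfloor y+e-\ph\rfloor,\qquad h(\theta+t)=\{y+e-\ph\}.
\]
\end{lem}

Comparing $n(\theta+t)$ with $\lfloor y\pm\kappa-\ph\rfloor$ and using \eqref{good}, we get
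\begin{equation}\label{front}
w\cdot\big(\theta-n(\theta+t)\big)=\tfrac12-y+O(\kappa)\qquad\text{for all rows $w$ of $P$ or $J$.}
\end{equation}
Apply this just before and just after a block $A$ fires. It follows that on $\good$
\begin{equation}\label{input}
(P\mathbf 1_A)_j=|A|/N+O(\kappa)\qquad\text{for all }j .
\end{equation}

\begin{defn}[Firing times]
For $\theta\in\R^N$ and $\ph=-\theta$, put
\[
\tau_i=\inf\{t:n_i(\theta+t)\ge0\},\qquad M_i=c\,(\tau_i-\ph_i+\tfrac12).
\]
If $r$ is the root of the block of $i$, put $d_i=\ph_i-\ph_r$, where the real representatives of the phases are chosen so that $\tau_i=\tau_r$.
\end{defn}

The quantity $M_i$ depends only on $\theta$ modulo $\Z^N$, and $0\le M_i\le2\sqrt N$. We shall vary $c$ while keeping $\theta$ and $P$ fixed, and then write $M_i^c$. For a smooth periodic function $g$ with mean zero, let
\[
\partial_g=N^{-1/2}\sum_jg(\ph_j)\frac{\partial}{\partial\ph_j}.
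\]

\begin{lem}\label{deriv}
$M_i^c$ is locally Lipschitz in $(\theta,c)$, and $|\partial_gM_i|\le3\max|g|$ almost everywhere. Almost everywhere on $\good$ the following hold.
\begin{enumerate}
\item[(a)] If $\ph_j\le\ph_i-2\kappa$, then $\tau_j\le\tau_i$.
\item[(b)] $d_i\ge-O(\kappa)$, and $\bar d=\frac12\sum_{A\in\mathcal A(\theta)}(|A|/N)^2+O(\kappa)$.
\item[(c)] $\partial M_i^c/\partial c=-d_i+O(\kappa)$.
\item[(d)] $\partial_gM_i=g(\ph_i)+O(|d_i|+\gamma+\eps)$, with a constant depending only on $g$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) At time $\tau_i$ the front satisfies $y+\kappa\ge\ph_i$. So $y-\kappa\ge\ph_j$, and $n_j\ge0$.

(b) Choose representatives so that all members of a block $A$ have the same $\tau_i$. Let $y$ and $y'$ be the fronts just before and just after this time. Just before it, the root has $n_r=-1$ and potential tending to $1$. Hence $\ph_r=y+O(\kappa)$. All phases of $A$ lie in $[y-\kappa,y'+\kappa]$, and every phase in $(y+\kappa,y'-\kappa]$ belongs to $A$. So the $k$-th smallest phase of $A$ is $y+k/N+O(\kappa)$. Now sum over $k$ and $A$.

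(c), (d) By the definition of $n(\cdot)$,
\[
\eps\tau_i=\max_{n:\,n_i\le-1}\ \min_r\ \big(1-(L(\theta-n))_r\big).
\]
The value is attained when $n$ is the vector just before the block of $i$ fires and $r$ is its root. Locally only finitely many $n$ matter, so $\tau_i$ is locally Lipschitz. Two Lipschitz functions have the same derivatives almost everywhere on the set where they agree. We may therefore differentiate with $n$ and $r$ fixed.

Since $\partial L/\partial\eps=P$, formula \eqref{front} gives
\[
\frac{\partial(\eps\tau_i)}{\partial\eps}=y-\tfrac12+O(\kappa)=\ph_r-\tfrac12+O(\kappa),
\]
which is (c). In the same way
\[
\partial_gM_i=g(\ph_r)-\alpha\sum_jP_{rj}\,g(\ph_j)-\eps g(\ph_i).
\]
We have
\begin{equation}\label{primitive}
g(x)=\int_0^1g'(y)\big(\{y-x\}-\tfrac12\big)\,dy .
\end{equation}
So the sum over $j$ is $O(\gamma)$ by \eqref{good}, and (d) follows.
\end{proof}

\section{Asymptotic behavior of one cycle}

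Define the periodic function
\[
\beta_N(y)=N^{-1/2}\sum_j\big(\tfrac12-\{\ph_j-y\}\big).
\]
By Donsker's theorem it converges in law, in the uniform norm, to a Brownian bridge $\beta$ on the circle, normalized by $\int\beta=0$. The law of $\beta$ is rotation invariant. For each $y$, the process $\beta(y-r)-\beta(y)$, $0\le r\le1$, is a standard Brownian bridge. Integrals without limits, and inner products $\langle\cdot,\cdot\rangle$, are over the circle.

\begin{defn}[Arcs]
Let $\omega$ be a bounded, upper semicontinuous function of period $1$. Let $a(y)$ be the leftmost maximizer of $\omega(z)+cz$ over $z\le y$. We write $y\approx_\omega y'$ if $a(y)=a(y')$ modulo $1$. The classes are the \emph{arcs} of $\omega$.
\end{defn}

Thus the arcs are the excursion intervals of $\omega(z)+cz$ below its running maximum.

\begin{lem}\label{arcs}
Let $\omega=\beta$, and let $U,U'$ be independent uniform points.
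\begin{enumerate}
\item[(a)] Almost surely $a(U)<U$ and every arc is shorter than $1$. The point $a(U)$ is uniform modulo $1$.
\item[(b)] The indicator of $y\approx_\omega y'$, as a function of $(\omega,y,y')$, is almost surely continuous at $(\beta,U,U')$.
\item[(c)] $\Prob(U\approx_\beta U')=q(c)$, and
\[
F(c):=\E\big[\beta(a(U))-c\,(U-a(U))\big]=\frac12\int_c^\infty q(c')\,dc' .
\]
\end{enumerate}
\end{lem}

\begin{proof}
A Brownian bridge with drift has a unique maximizer, which is not an endpoint. The running maximum of $\beta(z)+cz$ is continuous and gains $c$ per period. These facts and rotation invariance give (a).

For $y<y'<y+1$, the relation $y\approx_\omega y'$ means that $a(y')\le y$ or $a(y+1)\le y'$. At $(\beta,U,U')$ the maximizers are unique and neither equality occurs. This gives (b).

A standard bridge crosses the line $x+cr$ with probability $e^{-2x(x+c)}$. So $F(c)=\int_0^\infty e^{-2x(x+c)}dx$, whence $F'=-q/2$ and $F(\infty)=0$. Differentiating the maximum instead gives $F'(c)=-\E[U-a(U)]$. Finally, $\E[U-a(U)]$ is half the expected sum of the squared arc lengths, that is, $\frac12\Prob(U\approx_\beta U')$.
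\end{proof}

\begin{thm}\label{static}
Assume \eqref{assume}. Let $\theta$ be uniform, and let $i,j$ be independent uniform neurons. With probability tending to $1$,
\[
i\sim j\quad\text{if and only if}\quad\ph_i\approx_{\beta_N}\ph_j .
\]
\end{thm}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which this holds.

\medskip\noindent\textbf{Step 1: limits of the firing times.}
For $y\in(0,1]$, let $i(y)$ be the neuron whose phase is the $\lceil Ny\rceil$-th smallest in $[0,1)$. On $\good$ we have $\ph_{i(y)}=y+O(\gamma)$. For $k=0,1,2,\dots$ define the periodic function
\[
m_{N,k}(y)=M^{c+k}_{i(y)}-\overline{M^c}.
\]
By Lemma \ref{deriv}(a), on $\good$ the function $m_{N,k}(y)+(c+k)y$ is nondecreasing up to errors $o(1)$ in its argument and its value. Together with Lemma \ref{deriv}(b),(c), this shows that $m_{N,k}$ is bounded on $\good$, uniformly in $N$. By Helly's theorem these functions are tight in $L^1$ of the circle.

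Pass to a subsequence along which $(\beta_N,m_{N,0},m_{N,1},\dots)$ converges in law to $(\beta,m_0,m_1,\dots)$. Then $m_0$ is bounded and $m_0(y)+cy$ is nondecreasing. Integrate Lemma \ref{deriv}(c) from $c$ to $c+k$, and use Lemma \ref{deriv}(b) and Lemma \ref{second} at each value of the parameter. We obtain
\[
m_0\ge m_1\ge m_2\ge\cdots,\qquad\E\int(m_0-m_k)\le\frac12\int_c^{c+k}q(c')\,dc' .
\]
So $m_k$ decreases to a limit $m_\infty$, the convergence holds in $L^1(\Prob\otimes dy)$, and
\begin{equation}\label{upper}
\E\int(m_0-m_\infty)\le F(c).
\end{equation}
Put $Y=m_\infty-\beta$. Almost surely,
\begin{equation}\label{envelope}
m_0(y)\ge\beta(z)+Y(z)-c(y-z)\qquad\text{for almost all pairs }z<y .
\end{equation}

\medskip\noindent\textbf{Step 2: the function $Y^*=\E[\,Y-\int Y\mid\beta\,]$ is deterministic.}
Let $f_0$ and $f$ be real trigonometric polynomials with mean zero. Let $g$ be the mean zero periodic solution of $g''=f$, and let $\sigma^2=\int g'^2$. Fix $k$, write $M=M^{c+k}$, and put
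\[
X=\frac1N\sum_if_0(\ph_i)(M_i-\bar M)-\langle\beta_N,f_0\rangle,\qquad
S=\langle\beta_N,f\rangle=N^{-1/2}\sum_ig'(\ph_i).
\]
The last equality is \eqref{primitive} for $g'$. It shows that $S$ is the divergence of the vector field $\partial_g$.

The variable $X$ is Lipschitz on the torus, is bounded in $L^2$ uniformly in $N$, and equals $\langle m_{N,k}-\beta_N,f_0\rangle+o(1)$ on $\good$. We have
\[
\partial_g\langle\beta_N,f_0\rangle=\frac1N\sum_if_0(\ph_i)g(\ph_i),\qquad
\partial_gS=\frac1N\sum_if(\ph_i)g(\ph_i)\to-\sigma^2\ \text{ in }L^2 .
\]
In $\partial_gX$, the first of these sums cancels the main term supplied by Lemma \ref{deriv}(d). The terms in which $\partial_g$ falls on $f_0(\ph_i)$ or on $\bar M$ are $o(1)$ in $L^1$, the latter because $\int f_0=0$. So Lemmas \ref{deriv}(b) and \ref{second} give
\[
\E|\partial_gX|\le Cq(c+k)+o(1),
\]
where $C$ depends only on $f_0$ and $f$.

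The divergence theorem on the torus gives
\[
\E\big[(SX+\partial_gX+\ii tX\,\partial_gS)\,e^{\ii tS}\big]=0 .
\]
Hence $\chi(t)=\E[Xe^{\ii tS}]$ satisfies $|\chi'(t)+\sigma^2t\chi(t)|\le Cq(c+k)+o(1)$, uniformly on $[0,1]$. It follows that
\[
|\chi(1)-e^{-\sigma^2/2}\chi(0)|\le Cq(c+k)+o(1).
\]
Let $N\to\infty$ and then $k\to\infty$. Since $q(c+k)\to0$, we get
\[
\E\big[\langle Y,f_0\rangle e^{\ii\langle\beta,f\rangle}\big]=\E\langle Y,f_0\rangle\cdot\E e^{\ii\langle\beta,f\rangle}.
\]
As $f$ is arbitrary, $\E[\langle Y,f_0\rangle\mid\beta]$ is constant. As $f_0$ is arbitrary, $Y^*$ is a deterministic integrable function. It has mean zero.

\medskip\noindent\textbf{Step 3: the case of equality.}
Put $m^*=\E[\,m_0-\int Y\mid\beta\,]$. Taking conditional expectations in \eqref{envelope} gives
\[
m^*(y)\ge\beta(z)+Y^*(z)-c(y-z)\qquad\text{for almost all }z<y .
\]
Since $\beta$ is continuous, for almost every $y$ this extends to all Lebesgue points $z<y$ of $Y^*$. By Lemma \ref{arcs}(a), when $y=U$ the point $a(U)$ is almost surely such a point. Therefore
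\begin{equation}\label{equality}
m^*(U)\ge\beta(a(U))-c\,(U-a(U))+Y^*(a(U)).
\end{equation}
The right side has expectation $F(c)$, because $a(U)$ is uniform. The left side has expectation $\E\int(m_0-m_\infty)$, which is at most $F(c)$ by \eqref{upper}. So \eqref{equality} is almost surely an equality.

It follows that $m^*(y)+cy$ is almost everywhere constant on each level set of $a$. The increments of $m^*(y)+cy$ are the conditional expectations, given $\beta$, of the nonnegative increments of $m_0(y)+cy$. Hence $m_0(y)+cy$ is itself almost everywhere constant on each level set of $a$.

\medskip\noindent\textbf{Step 4: from firing times to blocks.}
Take $i=i(U)$ and $j=i(U')$. On the circle, $\tau_i-\tau_j$ converges in law to
\[
U-U'+\frac{m_0(U)-m_0(U')}{c},
\]
jointly with $(\beta_N,\ph_i,\ph_j)\to(\beta,U,U')$. By Step 3 this limit is $0$ when $U\approx_\beta U'$. By Lemma \ref{forest}, the probability that $i\not\sim j$ and $\tau_i-\tau_j$ is within $\eta$ of an integer is at most $2\eta$. Using Lemma \ref{arcs}(b) and letting $\eta\to0$, we get
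\[
\Prob(\ph_i\approx_{\beta_N}\ph_j,\ i\not\sim j)\to0 .
\]
Finally $\Prob(\ph_i\approx_{\beta_N}\ph_j)\to q(c)$ by Lemma \ref{arcs}, while $\limsup\Prob(i\sim j)\le q(c)$ by Lemma \ref{second}. So the opposite discrepancy also has vanishing probability.
\end{proof}

\section{Asymptotic behavior of the sequence of avalanches}

We return to random inputs. By Lemma \ref{waves}, a step of the stationary network contains $\delta/\eps$ spikes on average.

\begin{defn}[The network seen from a typical spike]
Let $\mathbf P$ be the law of a trajectory with a marked spike, defined by
\[
\mathbf E[f]=\frac\eps\delta\,\E\sum_{\text{spikes of step }0}f(\text{trajectory},\text{spike}).
\]
Let $\iota$ be the neuron that fires the marked spike. Give this spike the number $0$, and number the later spikes of $\iota$ by $1,2,\dots$. Let $A_m$ be the avalanche containing spike number $m$.
\end{defn}

This is the Palm law of the spikes. As for any stationary point process, it is invariant under moving the mark, and the time origin, to the next spike of $\iota$.

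\begin{defn}[The limit process]
Let
\[
\beta_s(y)=\sum_{\ell\ge1}\frac{X_\ell(s)\cos2\pi\ell y+X'_\ell(s)\sin2\pi\ell y}{\sqrt2\,\pi\ell},
\]
where the $X_\ell,X'_\ell$ are independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-2\pi^2\ell^2|s-s'|}$. Let $B,B'$ be standard Brownian motions on the circle with uniform starting points, independent of each other and of $(\beta_s)$. Let $C_s$ be the arc of $\beta_s$ that contains $B_s$.
\end{defn}

The process $(\beta_s)$ is the stationary solution of the stochastic heat equation $\partial_s\beta=\frac12\partial_y^2\beta+\dot W$ on the circle, with the constant mode removed. Each $\beta_s$ has the law of $\beta$.

\begin{thm}\label{dynamic}
Assume \eqref{assume}. Let $m_1,\dots,m_r\ge0$ be integers depending on $N$, with $\eps\delta m_l\to s_l\in[0,\infty)$. Under $\mathbf P$, jointly for all nonempty $\Lambda\subset\{1,\dots,r\}$,
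\[
\frac1N\Big|\bigcap_{l\in\Lambda}A_{m_l}\Big|\ \longrightarrow\ \Prob\big(B'_{s_l}\in C_{s_l}\text{ for all }l\in\Lambda\ \big|\ (\beta_s),B\big)\qquad\text{in law.}
\]
\end{thm}

\begin{proof}
\textbf{Step 1: each avalanche is an arc.}
Let $\ph^{(m)}$ be the phases at the wave that contains spike $m$, and let $\beta^{(m)}_N$ be built from them. By Lemma \ref{waves} and Palm invariance, the following holds for every $m$. Up to a common rotation, $\ph^{(m)}$ is an independent uniform sample. The neuron $\iota$ is uniform and independent of that sample, and the wave is the block of $\iota$ in its cycle.

We claim that the wave equals $A_m$ with probability tending to $1$. A wave $A$ started at $j$ can be followed by another in the same step only if $\alpha(P\mathbf 1_A)_j\ge1-\delta$. By \eqref{input}, on $\good$ this forces $|A|=N-o(N)$. By Theorem \ref{static}, Lemma \ref{arcs}(a),(b) and Lemma \ref{flat}, the expected number of such blocks in a cycle is $o(1)$. An avalanche with $w\ge2$ waves contains at least $w-1$ such waves and at most $2(w-1)N$ spikes. So by Lemma \ref{waves} these avalanches carry a vanishing fraction of the spikes, which proves the claim.

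Theorem \ref{static} now shows that, for an independent uniform neuron $j$, with probability tending to $1$ uniformly in $m$,
\begin{equation}\label{member}
j\in A_m\quad\text{if and only if}\quad\ph^{(m)}_j\approx_{\beta_N^{(m)}}\ph^{(m)}_\iota .
\end{equation}
The right side is unchanged by a common rotation of the phases.

\medskip\noindent\textbf{Step 2: the phases at deterministic times.}
Let $\ph(0)$ be $\ph^{(0)}$ rotated by an independent uniform angle. Let $K_i(k)$ count the inputs to $i$ in steps $1,\dots,k$, and put
\[
\ph(k)=\ph(0)-\delta G_0K(k),\qquad Z_\ell(k)=N^{-1/2}\sum_ie^{2\pi\ii\ell\ph_i(k)}\quad(\ell\ne0).
\]
The variables $\ph(0)$, $\iota$ and $K$ are independent, and each $\ph(k)$ is uniform on the torus. We measure time by $s=k\delta^2/N$.

Let $j$ be a uniform neuron. By \eqref{G0}, $\delta(G_0K(k))_j$ differs from $\delta(K_j(k)-k/N)$ by at most $4\lambda^2s$ in mean square. Since $\delta\to0$, the central limit theorem applies to these multinomial counts. So the phases of $\iota$ and of finitely many independent uniform neurons converge, in finite-dimensional distributions, to independent Brownian motions with uniform starting points.

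Given $K$, the $Z_\ell(k)$ are normalized sums of independent, centered, bounded terms. The conditional expectation of $Z_\ell(k)\overline{Z_{\ell'}(k')}$ vanishes for $\ell\ne\ell'$. For $\ell=\ell'$ it equals
\[
\frac1N\sum_ie^{2\pi\ii\ell(\ph_i(k)-\ph_i(k'))}.
\]
This tends to $e^{-2\pi^2\ell^2|s-s'|}$ in probability, by the previous paragraph applied to two neurons. The $Z_\ell(k)$ are therefore asymptotically jointly Gaussian with these covariances. Omitting finitely many terms changes nothing, so the limit is independent of the Brownian motions. The Fourier coefficients of the function $\beta_N$ built from $\ph(k)$ are $Z_\ell(k)/(2\pi\ii\ell)$. They thus converge to those of $\beta_s$.

\medskip\noindent\textbf{Step 3: the phases at the spikes.}
Let $k_m$ be the step containing spike $m$. By \eqref{shift} and the bound $0\le\theta-n(\theta)\le1/\eps$, the number of spikes of $\iota$ from the marked one to the end of step $k$ is $\delta(GK(k))_\iota+O(1/\eps)$. The rows of $\eps G$ are probability vectors. So $\eps\delta^2(GK(k))_\iota-s$ is a martingale with variance at most $\delta^2s$. By Doob's inequality, $\eps\delta$ times the number of spikes is $s+o(1)$ in probability, uniformly for bounded $s$. Hence
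\begin{equation}\label{clock}
k_{m_l}\delta^2/N\to s_l\qquad\text{in probability.}
\end{equation}

We next bound the oscillation of $Z_\ell$. If neuron $x$ receives input number $k+1$, then
\[
Z_\ell(k+1)-Z_\ell(k)=N^{-1/2}\sum_ie^{2\pi\ii\ell\ph_i(k)}\big(e^{-2\pi\ii\ell\delta(G_0)_{ix}}-1\big).
\]
Since $\ph(k)$ is uniform and $\|G_0\|\le2$, this has second moment $O(\delta^2/N)$. The rows of $G_0$ have sum $0$ and norm at most $2$, so the average of the bracket over $x$ is $O(\delta^2/N)$. The conditional mean of the increment therefore has $L^2$ norm $O(\delta^2/N)$.

By Doob's decomposition and inequality, the expected oscillation of $Z_\ell$ over a fixed time interval of length $\eta\le1$ is $O(\sqrt\eta)+o(1)$. The same holds for each single phase, whose displacement is a martingale. By \eqref{clock}, the convergence of Step 2 thus holds at the random steps $k_{m_l}$.

The matrix $G-G_0=JG$ only rotates the phases. So, after a rotation, $\ph^{(m)}$ differs from $\ph(k_m)$ by the effect of at most two partial inputs. This is a vector of norm at most $4\delta$, and it changes $Z_\ell$ by $O(\delta)$. Use these rotated versions of $\ph^{(m)}$. By Step 1, the modulus of continuity of $\beta_N^{(m)}$ has the same law as that of $\beta_N$. Convergence of the Fourier coefficients therefore implies convergence in the uniform norm. We conclude that the $\beta_N^{(m_l)}$ converge jointly in law to the $\beta_{s_l}$, together with the phases of $\iota$ and of finitely many uniform neurons.

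\medskip\noindent\textbf{Step 4: moments.}
A joint moment of the variables $N^{-1}|\bigcap_{l\in\Lambda}A_{m_l}|$ is the probability that finitely many independent uniform neurons belong to prescribed sets $A_{m_l}$. By \eqref{member}, Step 3 and Lemma \ref{arcs}(b), it tends to the probability that independent copies of $B'$ lie in the corresponding arcs $C_{s_l}$. That is the joint moment of the stated limits. All the variables lie in $[0,1]$, so the theorem follows.
\end{proof}

\begin{cor}\label{repeat}
Assume \eqref{assume}, and let $\eps\delta m\to s\in[0,\infty)$. Under $\mathbf P$ the following hold.
\begin{enumerate}
\item[(a)] $|A_0|/N$ converges in law to $V=\xi^2/(\xi^2+c^2)$, where $\xi$ is standard normal.
\item[(b)] If $s=0$, then $|A_0\triangle A_m|/|A_0|\to0$ in probability.
\item[(c)] If $s>0$, then $|A_0\triangle A_m|/N$ converges in law to an almost surely positive variable.
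\item[(d)] As $s\to\infty$, the limit law of $N^{-1}(|A_0|,|A_m|,|A_0\cap A_m|)$ tends to that of $(V,V',VV')$, where $V'$ is an independent copy of $V$.
\end{enumerate}
\end{cor}

\begin{proof}
The limit in (a) is the length of $C_0$, for every $P$ and $\delta$. We may therefore compute it for $P=J$ and $\delta\le\eps$. Then $|A_0|$ has the size-biased Abelian law, which gives $b$ the mass
\[
\frac{\eps}{1-bp}\binom{N-1}{b-1}(bp)^{b-1}(1-bp)^{N-b}.
\]
For $b/N\to x\in(0,1)$, the local central limit theorem shows that $N$ times this mass tends to
\[
\frac{c}{\sqrt{2\pi}}\,x^{-1/2}(1-x)^{-3/2}\exp\Big(-\frac{c^2x}{2(1-x)}\Big).
\]
This is the density of $V$, familiar from \cite{AP,CL}.

Part (b) follows from the theorem with $s_1=s_2=0$, since $V>0$. Part (c) holds because $B'$ has a positive transition density, $C_0$ has positive length, and $C_s$ is shorter than $1$. For (d), note that as $s\to\infty$ the transition density tends uniformly to $1$, and $(\beta_s,B_s)$ becomes independent of $(\beta_0,B_0)$.
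\end{proof}

\section{Remarks}

The repeating patterns are stored in the phases. By Theorem \ref{static}, two networks that satisfy \eqref{assume} and have the same uniformly chosen phases have asymptotically the same cycle, even if they have no synapse in common. Stable repeating avalanches are therefore not by themselves evidence of assemblies in the wiring.

The result also matters when a variance formula is used to infer parameters from data. The mean of $|A_0|/N$ tends to $q(c)$, the value predicted by \cite{Das}, on all these networks. But if $m=o(\sqrt N/\delta)$, the average of $|A_0|/N,\dots,|A_m|/N$ converges in law to the random variable $V$, by Corollary \ref{repeat}. As an estimate of $q(c)$ it is asymptotically no better than a single term.

We have treated only the stationary network under \eqref{assume}. Networks of bounded degree, lattices, leaky neurons and inputs of fixed size are not covered. Corollary \ref{repeat}(b) concerns each given $m$, and does not exclude rare intermediate avalanches that are different.

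The deformation $\partial_g$ is related to the statistical tilt symmetry of pinned interfaces \cite{NF}. The differential equation for $\chi$ is the characteristic function form of Stein's method.

\begin{appendices}
\section{Methods}

\begin{proof}[Proof of Lemma \ref{forest}]
This is the burning argument of \cite{Dhar,Gab}. Let $R$ be the set of $h<1$ for which every neuron fires when $\eps t$ is added to all potentials, $0<t\le1$. No neuron fires twice, since it receives at most $\eps+\alpha=1$ from the drive and the first spikes.

Split each block into generations. The root is generation $0$, and generation $k+1$ consists of the neurons brought to threshold by generation $k$. Fix the ordered list of blocks and their generations. The initial potential of a root is an affine function of the time of its block, with slope $-\eps$. Given these times, the initial potential of any other neuron $i$ ranges freely over an interval of length $\alpha\sum_jP_{ij}$, the sum being over the preceding generation of its block.

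Expanding the product of these lengths assigns a parent to each such $i$. Every rooted forest appears once for each ordering of its trees. So Lebesgue measure on $R$ induces the stated forest weights, times Lebesgue measure for the times. By the matrix-tree theorem the total weight is $\det L$. The state $h(\theta)$ is uniform on a subset of $R$ of volume $\det L$, hence uniform on $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{waves}]
The point $x=L\theta$ is uniform on $\R^N/L\Z^N$. Locally, $n$ is determined by finitely many inequalities $x_j<1+(Lk)_j$ with $k\in\Z^N$. So on this torus the discontinuity set of $n$ is a finite union of flat pieces. Each lies in a hyperplane $x_j=\mathrm{const}$, and we call $j$ its type. Off a set of codimension two, the jump of $n$ across a piece does not depend on the direction in which it is crossed upwards. For the uniform drive this jump is the indicator of a block, so the same is true for waves.

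An element of area $d\Sigma$ of type $j$ is crossed during a cycle with intensity $\eps\,d\Sigma/\det L$. It is crossed during an input to $j$ with intensity $\delta\,d\Sigma/\det L$, and almost surely not during an input to another neuron. An input goes to $j$ with probability $1/N$. Integrating $f$ gives the formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{second}]
Consider the Markov chain with matrix $P$, killed with probability $\eps$ before each move. We use two standard facts, in the spirit of \cite{PR}.
\begin{itemize}
\item By Wilson's algorithm \cite{Wil}, the path from $i$ to its root in the forest of Lemma \ref{forest} is the loop erasure of the killed chain started at $i$. Given this path, the probability that $j\sim i$ is the probability that the killed chain from $j$ hits it.
\item Given that the loop erasure begins with a path $\Gamma$ ending at $x$, it continues as the loop erasure of the chain from $x$ conditioned not to return to $\Gamma$ \cite{Law}. So it stops at $x$ with probability $\eps/\mu_x$, where $\mu_x$ is the probability that the chain from $x$ is killed before returning to $\Gamma$.
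\end{itemize}

For a probability row vector $\rho$ we have $\|\rho P-1/N\|\le\lambda\|\rho\|$. Hence $\|\rho P^t\|\le2N^{-1/2}+\lambda^t\|\rho\|$. A stationary law $\pi$ of $P$ satisfies $\|\pi\|\le2N^{-1/2}$ and $\|N\pi-1\|\le2\lambda\sqrt N$. By the Cauchy--Schwarz inequality, the sum of $|N\pi_x-1|$ along the killed chain from the uniform neuron $i$ has expectation $O(\lambda/\eps)$. So, with probability tending to $1$, every initial segment $\Gamma$ of the loop erasure satisfies
\begin{equation}\label{typical}
\sum_{x\in\Gamma}|N\pi_x-1|\le\sqrt{\lambda N}.
\end{equation}

Fix $H$, and let $\Gamma$ satisfy \eqref{typical} and have $k\le H\sqrt N$ vertices. Let $v_x$ be the probability that the killed chain from $x$ hits $\Gamma$. Then $Lv=\mu$, where $\mu$ is extended by zero off $\Gamma$. By \eqref{G0}, $\|v-\bar v\|\le2\|\mu\|\le2\sqrt k$. On $\Gamma$ we have
\[
\mu=1-\alpha\bar v-\alpha(P-J)(v-\bar v),
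\]
so $\sum_x\mu_x=k(1-\alpha\bar v)+O(\lambda k)$. Moreover $\eps\,\pi\cdot v=\pi\cdot\mu$ and $\pi\cdot v=\bar v+o(1)$. With \eqref{typical} this gives $\eps N\bar v=k(1-\bar v)+o(\sqrt N)$. That is, uniformly in such $\Gamma$,
\begin{equation}\label{hit}
\bar v=\frac{k}{\eps N+k}+o(1).
\end{equation}

Take $t=\lceil\log N\rceil$. For every $x$ we have $|(P^tv)_x-\bar v|\le(2N^{-1/2}+\lambda^t)\,2\sqrt k=o(1)$. So for $x\in\Gamma$,
\[
\mu_x\le t\eps+1-(P^tv)_x=\frac{\eps N}{\eps N+k}+o(1).
\]
The loop erasure therefore stops after $\Gamma$ with conditional probability at least $(1-o(1))(\eps+k/N)$. Since $H$ is arbitrary, the probability that it has more than $z\sqrt N$ vertices is at most $e^{-cz-z^2/2}+o(1)$, for every $z>0$. The function $z/(c+z)$ is increasing, so \eqref{hit} gives
\[
\limsup_N\Prob(i\sim j)\le\int_0^\infty\frac z{c+z}\,(c+z)\,e^{-cz-z^2/2}\,dz=q(c).\qedhere
\]
\end{proof}

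\begin{proof}[Proof of Lemma \ref{flat}]
Every row $w$ of $P$ or $J$ has $\sum_jw_j^2\le\max_jw_j\le2\lambda$. For fixed $w$ and $y$, Hoeffding's inequality bounds the probability of a deviation $\gamma/2$ in \eqref{good} by $2\exp(-\frac14(\log N)^{3/2})$. The function $\sum_jw_j\{y-\ph_j\}-y$ is nonincreasing. So a union bound over the rows and a grid of mesh at most $\gamma/2$ gives $\Prob(\good^c)\le N^{-10}$.

Now work on $\good$. By rotation invariance we may take $t=0$. Put
\[
u=\theta-n(\theta)=Gh,\qquad\psi=\alpha Pu,\qquad z_0=\alpha\bar u .
\]
Since $h=u-\psi\in[0,1)^N$, we have $n(\theta)=\lfloor\theta-\psi\rfloor$ and $h=\{\theta-\psi\}$. It suffices to prove $\max_i|\psi_i-z_0|\le\kappa$, and to take $y=-z_0$.

We have $\psi-z_0=\alpha(P-J)G_0h$, so $\|\psi-z_0\|\le2\lambda\sqrt N$. For $z\in\R$ define the integer vector $f_z=\lceil(\psi-z)_+\rceil$. Then
\begin{equation}\label{compare}
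u\le z+\{\theta-z\}+f_z,\qquad f_{z+\gamma}\le\gamma^{-1}(\psi-z)_+ .
\end{equation}
For $z\ge z_0+\gamma$, the second inequality gives $\|f_z\|\le2\lambda\sqrt N/\gamma$. As $f_z$ has integer entries, $\bar f_z\le\|f_z\|^2/N\le\gamma$.

Averaging the first inequality at $z=z_0+\gamma$ gives $\bar u-z_0\le\frac12+3\gamma$. The same argument with $\lceil(z-\psi)_+\rceil$ gives $\bar u-z_0\ge\frac12-3\gamma$. Since $\eps z_0=\alpha(\bar u-z_0)$, we obtain
\[
|\eps z_0-\alpha/2|\le3\gamma .
\]

Now apply $\alpha P$ to the first inequality in \eqref{compare}. For $z\ge z_0+\gamma$, using \eqref{good} and the last bound,
\[
\psi\le\alpha(z+\tfrac12+\gamma)+Pf_z\le z+5\gamma+(P-J)f_z .
\]
The second inequality in \eqref{compare} then yields
\[
\|f_{z+6\gamma}\|\le\frac\lambda\gamma\,\|f_z\|\le e^{-1}\|f_z\| .
\]
Start at $z=z_0+\gamma$ and iterate $\lceil\log N\rceil$ times. The resulting integer vector has norm less than $1$, so it vanishes. Hence $\psi\le z_0+\kappa$ for large $N$. The bound $\psi\ge z_0-\kappa$ follows in the same way, using $\lceil(z-\psi)_+\rceil$ for $z\le z_0-\gamma$.
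\end{proof}
\end{appendices}

\end{document}
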